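\documentclass[aip,jcp,onecolumn,12pt]{revtex4-2}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\one}{\mathbf 1}
\newcommand{\smin}{\sigma_{\min}}

\begin{document}

\title{Stable equilibria under Ginibre feedback: general landscapes and mean-field jamming with contact rearrangements}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study an energy landscape in \(N\) coordinates driven by a frozen Gaussian propulsion force and an independent real Ginibre feedback of strength \(\alpha\), without holding the contact network fixed.
For any potential with a uniformly Lipschitz gradient, convex or not, we prove that a stable equilibrium must satisfy a regularized form of \(\alpha^2N^{-1}\operatorname{Tr}H^{-2}\le1\) on its own Hessian \(H\).
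Except with super-exponentially small probability, this holds simultaneously for all equilibria at distance between \(e^{-N^2}\) and \(e^{N^2}\) from the reference state.
We then solve a convex mean-field packing with harmonic one-sided contacts, Gaussian contact vectors, and independent gaps biased toward positive values, with the feedback measured from the unrelaxed reference state.
Without propulsion, at \(\kappa>1\) times the jamming density, there is with high probability exactly one linearly stable packing for \(\alpha^2<(\kappa-1)^3/\kappa\). Above this threshold there is none, except possibly at one value of \(\alpha\).
We obtain the contact number, the force and gap distributions, and the static response.
When \(\kappa\downarrow1\) after the large-size limit, the threshold is \(2\sqrt2\) times its fixed-network value, and the response decreases throughout the interval in which it would grow and diverge on a fixed network.
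\end{abstract}

\maketitle

\section{Introduction}

A packing near jamming is soft in two ways. Its Hessian has many small eigenvalues, and its contacts open and close under small loads \cite{OHern2003,Franz2015}.
Hayakawa \cite{Hayakawa} analyzed how non-reciprocal feedback acts on the first kind of softness, by adding an independent Ginibre matrix to a Wishart Hessian.
For a network with \(c>1\) contacts per coordinate, his mean-square static response is
\begin{equation}\label{eq:fixed}
 J=\frac1{K(c)-\alpha^2},\qquad K(c)=\frac{(c-1)^3}{c},
\end{equation}
in our units (his parameters are \(q=1/c\) and \(\alpha_0=\alpha/c\)).
On a fixed network, feedback therefore amplifies the response until stability is lost at \(\alpha^2=K(c)\).
He points out that this model has no contact forces, gaps or rearrangements, and so cannot say how activity changes them.
We ask which states remain stable when the system may choose its network, and whether their response is still amplified.

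The difficulty is that the Hessian at an equilibrium depends on the feedback matrix.
There are exponentially many networks, and the system might find one on which the feedback happens to be stabilizing.
Limit theorems for a fixed Hessian \cite{Khoruzhenko1996,AFM2015,BC2016} do not exclude this, and neither would an error probability \(e^{-aN}\) with a small constant \(a\).

Our first result excludes it for general landscapes with bounded Hessian (Theorem~\ref{thm:general}).
It bounds the expected density of stable equilibria by that of the same landscape under a frozen random force, restricted by an inverse-square condition on the Hessian.
The bound is exact to exponential order if propulsion supplies a fixed share of the active force and a small fraction of unstable modes is tolerated.

Our second result determines the stable states of a convex mean-field packing with one-sided contacts (Theorem~\ref{thm:jam}).
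Equation~\eqref{eq:fixed} survives, but \(c\) becomes an explicit function of the activity.
Near jamming, and without propulsion, the excess contact number doubles before stability is lost.
This reverses the sign of the weak-activity correction to \(J\) and multiplies the threshold by \(2\sqrt2\).

That fully asymmetric couplings act as a self-consistent Gaussian field is an old prediction of mean-field theory \cite{SCS1988}.
Equilibria of non-gradient flows have been counted with the Kac--Rice formula for isotropic Gaussian force fields \cite{FK2016,BFK2021,Kivimae} and, using replicas, for several solvable models \cite{Ros2023,Fournier2025,LLR2026}.
The closest work is that of Lacroix-A-Chez-Toine and Fyodorov \cite{LF2022}.
They treat heterogeneous but configuration-independent relaxation rates, and argue on large-deviation grounds that stabilizing an unstable deformed Ginibre matrix has probability \(e^{-CN^2}\).
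We prove a weaker, but still super-exponential, bound that is uniform in the deformation and survives conditioning on force balance.
This is what allows the landscape to be arbitrary.
Our packing is a Euclidean version of the perceptron model of jamming \cite{Gardner1988,FP2016}.
Packings under frozen propulsion alone are studied in Ref.~\cite{Gandikota}.

Section~\ref{sec:model} defines the models. Sections~\ref{sec:general} and \ref{sec:jam} state the two theorems and derive their consequences, and Sec.~\ref{sec:discussion} discusses their scope.
The theorems are proved in the appendices.

\section{Propulsion, feedback and one-sided contacts}
\label{sec:model}

\subsection{Dynamics and stability}

The displacement \(x\in\mathbb R^N\) from a reference configuration obeys
\begin{equation}\label{eq:motion}
 \dot x=F(x):=-\nabla V(x)+\sigma g+\alpha Ax,\qquad \alpha>0,\quad\sigma\ge0 .
\end{equation}
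The potential \(V\) has a locally Lipschitz gradient.
The vector \(g\) is standard Gaussian and represents infinitely persistent propulsion.
The matrix \(A\) has independent real centered Gaussian entries of variance \(1/N\).
The three objects \(V,g,A\) are independent.
At a fixed \(x\), the active force is Gaussian with variance per coordinate
\begin{equation}
 s(x)=\sigma^2+\alpha^2|x|^2/N .
\end{equation}
We write \(\varphi_s\) for the centered Gaussian density with covariance \(sI\), and \(\tr=N^{-1}\operatorname{Tr}\).

Almost surely, at every nonzero equilibrium the Hessian \(H=\nabla^2V\) exists and the Jacobian \(M=-H+\alpha A\) is invertible (Appendix~\ref{app:KR}).
The equilibrium is \emph{linearly stable} if all eigenvalues of \(M\) have negative real part.
Its mean-square response to infinitesimal isotropic forces is then \(J=\tr(MM^T)^{-1}\).
We call it \emph{\(\delta\)-stable} if at most \(\delta N\) eigenvalues have real part above \(\delta\).
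Linear stability implies \(\delta\)-stability for every \(\delta>0\).

\subsection{A packing that can rearrange}
\label{sec:packing}

In Sec.~\ref{sec:jam} we take \(n\) possible contacts, with \(n/N\to m>2\), and
\begin{equation}\label{eq:V}
 V(x)=\frac12\sum_{j=1}^n(R_j\cdot x-b_j)_+^2 .
\end{equation}
The \(R_j\) are the columns of an \(N\times n\) matrix \(R\) with independent centered Gaussian entries of variance \(1/N\).
The reference gaps \(b_j\) are independent of \(R\) and are independent copies of a variable \(b\) with density \(\varpi\).
We assume
\begin{equation}\label{eq:gaps}
 \E b^2<\infty,\qquad \E b>0,\qquad \Prob(b<0)>0,\qquad \varpi(t)\ge\varpi(-t)\ \text{ for }t>0 .
\end{equation}
Any Gaussian with positive mean qualifies. The parameter \(m\) plays the role of density.

The closed contacts form the set \(\mathcal C(x)=\{j:R_j\cdot x>b_j\}\), and \(H(x)=R_{\mathcal C}R_{\mathcal C}^T\).
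For each prescribed set \(\mathcal C\), the Jacobian is the Wishart--Ginibre matrix of Ref.~\cite{Hayakawa}, up to normalization.

\section{Stable equilibria of a general landscape}
\label{sec:general}

\subsection{Comparison of feedback with propulsion}

In this section \(V\) is deterministic; a random potential is covered by conditioning.
Call a symmetric matrix \(H\) \emph{\(\eta\)-admissible} if it has at most \(\eta N\) eigenvalues below \(-\eta\) and
\begin{equation}
 \alpha^2\tr(H^2+\eta^2)^{-1}\le1 .
\end{equation}
Let \(\rho_\delta(x)\) be the expected number of \(\delta\)-stable equilibria per unit volume at \(x\), as given by Eq.~\eqref{eq:KR}. We compare it with
\begin{equation}
 \rho^{\rm pr}_\eta(x)=\varphi_{s(x)}(\nabla V(x))\,\det\bigl(H(x)^2+\eta^2\bigr)^{1/2}\,
 \one\{H(x)\text{ is }\eta\text{-admissible}\}.
\end{equation}
At \(\eta=0\), the first two factors are exactly the expected density of equilibria under a frozen Gaussian force of variance \(s(x)\), with no feedback.

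\begin{theorem}\label{thm:general}
Fix \(\alpha,L,\eta>0\). There are \(\delta>0\) and \(N_0\) such that the following hold for all \(N\ge N_0\), all \(\sigma\ge0\), and all \(V\) with locally Lipschitz gradient.

(a) At every \(x\neq0\) with \(\|H(x)\|\le L\) and \(|\nabla V(x)|\le N\sqrt{s(x)}\),
\begin{equation}\label{eq:upper}
 \rho_\delta(x)\le N^2\rho_\eta^{\rm pr}(x)+e^{-N^{9/8}}\varphi_{s(x)}(\nabla V(x)).
\end{equation}

(b) At every such \(x\) that also satisfies \(\sigma^2\ge s(x)/L\), one has \(\rho_\eta(x)\ge e^{-\eta N}\rho^{\rm pr}_\delta(x)\).

(c) With probability at least \(1-e^{-N^{10/9}}\), every \(\delta\)-stable equilibrium with \(\|H(x)\|\le L\) and \(e^{-N^2}\le|x|\le e^{N^2}\) has an \(\eta\)-admissible Hessian.
\end{theorem}

The bound on the gradient is mild, since the active force has typical norm \(\sqrt{Ns}\).
Part (c) says that rearrangement cannot evade the inverse-square criterion, however many metastable states the landscape has.
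It also says that feedback cannot stabilize a saddle with a positive fraction of strongly negative curvatures.

\subsection{Particles in at most four dimensions}

\begin{corollary}\label{cor:particles}
Consider \(N/D\) particles at fixed number density in a periodic cube of dimension \(D\le4\), with translation-invariant pair potentials of uniformly bounded range and uniformly Lipschitz forces.
For every \(\alpha>0\) and \(k\) there is \(\delta>0\) with the following property.
With probability tending to one, no equilibrium of Eq.~\eqref{eq:motion} with at most \(k\) particles in each unit ball and \(e^{-N^2}\le|x|\le e^{N^2}\) is \(\delta\)-stable.
\end{corollary}

\begin{proof}
In such a configuration \(|v^THv|\le C\sum|v_i-v_j|^2\), summed over interacting pairs, so \(\|H\|\) is bounded.
Tile the box by cubes of side about \(l\gg1\).
Each holds at most \(Cl^D\) particles, so at least \(aN/l^D\) of them hold at least \(al^D\), for some \(a>0\).
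Keep a fixed fraction of these cubes at mutual distance at least \(4l\).
Translate each one rigidly, letting the displacement fall linearly to zero over a distance \(l\).
These trial fields are orthogonal, do not interact, and have Rayleigh quotients at most \(C/l^2\).

Every limiting spectral law \(\mu\) therefore satisfies \(\mu((-\infty,t])\ge a't^{D/2}\) for small \(t\), with \(a'>0\).
If \(\mu\) is supported in \([0,\infty)\), then \(\int\lambda^{-2}d\mu=\infty\) because \(D\le4\).
By compactness, for some \(\eta>0\) none of these Hessians is \(\eta\)-admissible when \(N\) is large. Apply Theorem~\ref{thm:general}(c).
\end{proof}

\section{Jamming with contact rearrangements}
\label{sec:jam}

\subsection{Existence, uniqueness and structure of the stable packing}

Let \(Y\) be a centered Gaussian of variance \(Q\), independent of \(b\), and define
\begin{equation}
 c(Q)=m\,\Prob(Y>b),\qquad \Phi(Q)=m\,\E(Y-b)_+^2,\qquad
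 S(Q)=(c-1)^2\Bigl(Q-\frac{\Phi}{c^2}\Bigr).
\end{equation}
The mean-square displacement is selected by
\begin{equation}\label{eq:root}
 S(Q)=\sigma^2+\alpha^2Q .
\end{equation}
By Eq.~\eqref{eq:gaps}, \(c'=\tfrac m2Q^{-3/2}\E[b\,\varphi_1(b/\sqrt Q)]>0\).
Also \(\Phi'=c\), so that
\begin{equation}\label{eq:Sprime}
 S'=K(c)+2c'(c-1)(Q-\Phi/c^3).
\end{equation}
Thus \(S'>K(c)\) wherever \(c>1\) and \(S>0\).
Since \(K\) is increasing, the set \(\{Q:K(c(Q))\ge\alpha^2\}\) is an interval.
Every root of Eq.~\eqref{eq:root} in it has \(S'>\alpha^2\), so it contains at most one root.
As \(Q\to\infty\), \(c\to m/2\) and \(S/Q\to K(m/2)\).

\begin{theorem}\label{thm:jam}
Take the packing of Sec.~\ref{sec:packing} with fixed \(m>2\), \(\alpha>0\), \(\sigma\ge0\), and a gap law satisfying Eq.~\eqref{eq:gaps}. Let \(N\to\infty\).

(i) Suppose that Eq.~\eqref{eq:root} has a root \(Q_*\) with \(K(c_*)>\alpha^2\), where \(c_*=c(Q_*)\).
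Then, for some \(\delta>0\) and with probability tending to one, there is exactly one \(\delta\)-stable equilibrium \(x_*\), and all eigenvalues of \(M(x_*)\) have real part at most \(-\delta\).
In probability,
\begin{equation}
 \frac{|x_*|^2}N\to Q_*,\qquad \frac{|\mathcal C(x_*)|}N\to c_*,\qquad J\to J_*:=\frac1{K(c_*)-\alpha^2}.
\end{equation}
The empirical law of the overlaps \(R_j\cdot x_*-b_j\) converges to that of \((Y-b)-(Y-b)_+/c_*\), where \(Y\) has variance \(Q_*\).

(ii) Suppose that Eq.~\eqref{eq:root} has no root with \(K(c(Q))\ge\alpha^2\), and that \(\alpha^2\ne K(m/2)\).
Then, for some \(\delta>0\) and with probability tending to one, there is no \(\delta\)-stable equilibrium in \(\mathbb R^N\), and the trajectory from Lebesgue-almost every initial condition fails to converge.
\end{theorem}

Positive overlaps are contact forces and negative overlaps give the gaps, so part (i) determines both distributions.

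\subsection{Exact threshold and response near jamming}

Put \(\Theta(Q)=\Phi(Q)/Q\). Then \(Q^2\Theta'=Qc-\Phi=m\E[b(Y-b)_+]\).
This function has derivative \(Qc'>0\), is negative near \(Q=0\), and tends to infinity.
Hence \(\Theta\) has a unique minimizer \(Q_J\), which does not depend on \(m\), and
\begin{equation}
 c(Q_J)=\Theta(Q_J)=\kappa:=\frac m{m_J},\qquad m_J=\max_{Q>0}\frac{Q}{\E(Y-b)_+^2}>2 .
\end{equation}
The expression for \(m_J\) is Gardner's formula \cite{Gardner1988} for the passive jamming point of this model.
For \(\kappa>1\), let \(Q_0<Q_J\) be the unique solution of \(\Theta=c^2\) on \((0,Q_J)\), and put \(c_0=c(Q_0)\).
As shown below, \(c_0\) is the contact number at vanishing activity.
Freezing the network there gives the response \(J_0=1/K(c_0)\) and the threshold \(\alpha_{\rm fix}=K(c_0)^{1/2}\).

\begin{corollary}\label{cor:threshold}
Let \(\sigma=0\), under the assumptions of Theorem~\ref{thm:jam}.
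Case (i) holds if \(\alpha^2<K(\kappa)\). Case (ii) holds if \(\alpha^2>K(\kappa)\) and \(\alpha^2\ne K(m/2)\).
For \(\kappa>1\) the threshold is thus
\begin{equation}\label{eq:alphac}
 \alpha_c=(\kappa-1)^{3/2}\kappa^{-1/2},
\end{equation}
and \(c_*\) increases from \(c_0\) to \(\kappa\) as \(\alpha\) increases from \(0\) to \(\alpha_c\).
As \(\kappa\downarrow1\), \(\alpha_c/\alpha_{\rm fix}\to2\sqrt2\). At a fixed ratio \(\alpha/\alpha_{\rm fix}<2\sqrt2\),
\begin{equation}\label{eq:scaling}
 \frac{c_*-1}{c_0-1}\to u,\qquad \frac{J_*}{J_0}\to\frac1{u^2(2-u)},\qquad
 \text{where }\ 2u^2(u-1)=\frac{\alpha^2}{\alpha_{\rm fix}^2}.
\end{equation}
\end{corollary}

\begin{proof}
At a root with \(\sigma=0\),
\begin{equation}\label{eq:param}
 \alpha^2=\frac{(c-1)^2}{c^2}(c^2-\Theta),\qquad K(c)-\alpha^2=\frac{(c-1)^2}{c^2}(\Theta-c).
\end{equation}
A root with \(K(c)\ge\alpha^2\) has \(\Theta\ge c\). Hence \(Q\le Q_J\) and \(\alpha^2\le K(\kappa)\).
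Conversely, let \(\kappa>1\). On \([Q_0,Q_J]\) we have \(c^2\ge c_0^2\ge\kappa>1\), and the first expression in Eq.~\eqref{eq:param} increases from \(0\) to \(K(\kappa)\).
This gives the threshold and the range of \(c_*\).

Now let \(\kappa=1+\epsilon\).
Since \(c'(Q_J)>0\) and \(\Theta'(Q_J)=0\), the bounds \(1<c\le\kappa\) give \(Q-Q_J=O(\epsilon)\) and \(\Theta=1+\epsilon+O(\epsilon^2)\).
Therefore \(c_0=1+\epsilon/2+O(\epsilon^2)\).
Substituting \(c=1+u(c_0-1)\) in Eq.~\eqref{eq:param} proves the remaining claims.
\end{proof}

The curve \eqref{eq:scaling} is the same for all gap laws satisfying Eq.~\eqref{eq:gaps}.
At weak activity it reads
\begin{equation}
 J_*/J_0=1-\tfrac12(\alpha/\alpha_{\rm fix})^2+O\bigl((\alpha/\alpha_{\rm fix})^4\bigr),
\end{equation}
whereas the coefficient on a fixed network is \(+1\).
The response decreases until \(\alpha^2=\tfrac{32}{27}\alpha_{\rm fix}^2\), where it equals \(\tfrac{27}{32}J_0\).
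Only then does it rise, and it diverges at \(u=2\).

\subsection{Stabilization by propulsion}

Let \(K(\kappa)\le\alpha^2<K(m/2)\), and define \(Q_\alpha\) by \(K(c(Q_\alpha))=\alpha^2\).
The function \(S(Q)-\alpha^2Q\) tends to infinity, and on \([Q_\alpha,\infty)\) it can cross the level \(\sigma^2\) only upward.
Theorem~\ref{thm:jam} therefore gives a unique stable packing for \(\sigma>\sigma_c\) and none for \(\sigma<\sigma_c\), where
\begin{equation}
 \sigma_c^2=(1-1/c)^2\,(Qc-\Phi)\big|_{Q=Q_\alpha}.
\end{equation}
At \(m=m_J\) one has \(\sigma_c^2\sim\alpha^2Q_J\) as \(\alpha\downarrow0\).
To leading order, a packing at the passive jamming point is thus stable exactly when the root-mean-square propulsion force exceeds the root-mean-square feedback force.

\section{Discussion}
\label{sec:discussion}

\subsection{Why the response first decreases}

Feedback exerts a force as well as changing the Jacobian.
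The force closes contacts, as a frozen random load would.
Near jamming and at weak activity, the new contacts raise \(K(c)\) by \(3\alpha^2/2\), while the non-reciprocal Jacobian subtracts only \(\alpha^2\) in Eq.~\eqref{eq:fixed}.
The two effects have the same order, so the exponent \(3/2\) of Ref.~\cite{Hayakawa} is preserved although the initial trend of the response is reversed.

The constants in Eq.~\eqref{eq:scaling} depend on the feedback being measured from the unrelaxed configuration.
If it is instead tuned to vanish at the passive minimum, that minimum remains an equilibrium and the fixed-network calculation applies to it.

\subsection{Scope}

Parts (a) and (b) of Theorem~\ref{thm:general} concern expected numbers, which can exceed typical ones in a glassy landscape, and they do not resolve a few isolated unstable modes.
Theorem~\ref{thm:jam} has neither limitation. It does not, however, prove global attraction, or describe the motion in the unstable phase.
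It also leaves open the threshold itself and the value \(\alpha^2=K(m/2)\), where Eq.~\eqref{eq:root} has a marginal root at infinity.
The energy \eqref{eq:V} is convex, and its force and gap distributions do not have the critical singularities of sphere packings.

Both theorems use dense Gaussian feedback.
Corollary~\ref{cor:particles} shows that this is a severe assumption for particles in low dimensions, where long-wavelength modes make the inverse-square moment infinite.
Local or momentum-conserving feedback requires a separate analysis.

\section{Conclusion}

Under independent Ginibre feedback, the regularized inverse-square criterion constrains the stable states of general landscapes with bounded Hessian, even though these states adapt to the feedback.
In the convex mean-field packing, this criterion and one scalar equation decide whether a stable state exists, apart from the marginal cases.
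When it exists it is unique.
Near jamming and without propulsion, its response is first suppressed and then amplified, and it survives up to \(2\sqrt2\) times the fixed-network threshold.

\appendix

\section{Kac--Rice formula and determinant estimates}
\label{app:KR}

In the appendices \(N\) is large, and \(C,a>0\) are constants independent of \(N\) that may change from line to line.
The smallest singular value is denoted by \(\smin\).

\subsection{Conditioning on force balance}

For measurable \(\psi\ge0\),
\begin{equation}\label{eq:KR}
 \E\sum_{x\ne0:\,F(x)=0}\psi(x,M(x))
 =\int\varphi_{s(x)}(\nabla V(x))\,\E\bigl[|\det M|\,\psi(x,M)\,\big|\,F(x)=0\bigr]dx .
\end{equation}
Indeed, on \(\{x_j\neq0\}\), fix \(g\) and all columns of \(A\) except the \(j\)th.
Force balance says that this column equals a locally Lipschitz function of \(x\), whose derivative at a solution is \(-M/(\alpha x_j)\).
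The area formula \cite{Federer} gives Eq.~\eqref{eq:KR}.
It also shows that, almost surely, no nonzero equilibrium is degenerate or lies in a prescribed null set.
When \(\sigma>0\) one may solve for \(g\) instead, which also covers \(\alpha=0\).

Gaussian regression shows that, given \(F(x)=0\),
\begin{equation}\label{eq:cond}
 M\overset d=-H+P+\alpha AT,\qquad P=\frac{\alpha^2}{Ns}\nabla V\,x^T,\qquad
 T=I-\Bigl(1-\frac\sigma{\sqrt s}\Bigr)\frac{xx^T}{|x|^2}.
\end{equation}
This differs from \(-H+\alpha A\) by a matrix of rank at most one, and \(\|P\|\le\alpha|\nabla V|/\sqrt{Ns}\).

\subsection{Three estimates}

Below, \(T\) is symmetric with \(0\le T\le I\) and \(\operatorname{rank}(I-T)\le1\).
All bounds are uniform in \(T\) and in the deterministic matrix \(B_0\), which is real except in Lemma~\ref{lem:second}.
If \(\smin\le t\), some row lies within \(\sqrt Nt\) of the span of the others. This gives the standard bound
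\begin{equation}\label{eq:smin}
 \Prob\bigl(\smin(B_0-\alpha AT)\le t\bigr)\le N^2t/(\alpha\,\smin(T)).
\end{equation}

\begin{lemma}\label{lem:second}
For complex \(B_0\),
\begin{equation}\label{eq:second}
 \E|\det(B_0-\alpha AT)|^2\le\int_0^\infty e^{-t}\det(B_0B_0^*+\alpha^2t/N)\,dt,
\end{equation}
with equality if \(T=I\).
Let \(H\) be real symmetric, \(z\in\mathbb C\), and \(X=|z+H|^2+\eta^2\).
If \(\operatorname{rank}(B_0-z-H)\le2\) and \(\alpha^2\tr X^{-1}\le1\), then
\begin{equation}\label{eq:second2}
 \E|\det(B_0-\alpha AT)|^2\le(N+1)(1+\|B_0\|^2/\eta^2)^2\det X .
\end{equation}
\end{lemma}

\begin{proof}
Expand the determinant according to the set of rows taken from \(\alpha AT\). Different sets give orthogonal terms.
A term with \(k\) random rows has mean square at most \(k!(\alpha^2/N)^k\) times the Gram determinant of the other rows of \(B_0\), with equality if \(T=I\).
The sum is \(\sum_kk!(\alpha^2/N)^ke_{N-k}(B_0B_0^*)\), where \(e_k\) is the elementary symmetric function of the eigenvalues. This is the integral in Eq.~\eqref{eq:second}.

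By interlacing, \(\det(B_0B_0^*+w)\le(1+\|B_0\|^2/\eta^2)^2\det(X+w)\) for \(w\ge0\).
Equation~\eqref{eq:second2} follows, since \(k!(\alpha^2/N)^ke_k(X^{-1})\le(\alpha^2\tr X^{-1})^k\le1\).
\end{proof}

\begin{lemma}\label{lem:reg}
Fix \(\epsilon>0\) and let \(B=B_0-\alpha AT\).
Outside an event of probability \(e^{-aN^{5/4}}\), the bounds \(\|B\|\le2N\) and \(\smin(B)\ge e^{-N^{2/3}}\) imply
\[
 \tfrac12\tr\log(BB^T+\epsilon^2)\le N^{-1}\log|\det B|+3\epsilon/\alpha .
\]
\end{lemma}

\begin{proof}
We use distances between rows and subspaces, as in Ref.~\cite{TV2010}.
Let \(r=\lceil N^{1/4}\rceil\) and \(t=\lfloor r/4\rfloor\), and let \(B'\) consist of the first \(N-r\) rows.
The squared distance from a row to a fixed subspace of codimension \(\nu+1\) stochastically dominates \((\alpha^2/N)\chi^2_\nu\).
To see this, project on the part of the orthogonal complement where \(T\) is the identity.
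For \(\nu\ge r\),
\[
 \E(\chi_\nu^2)^{-t}=\prod_{i=1}^t(\nu-2i)^{-1}\le(2/\nu)^t .
\]
Expand
\[
 \Xi:=\frac{\det(B'B'^T+\epsilon^2)}{\det(B'B'^T)}
 =\sum_{\mathcal I}\epsilon^{2|\mathcal I|}\frac{\det(B'_{\mathcal I^c}B'^T_{\mathcal I^c})}{\det(B'B'^T)} .
\]
A ratio with \(|\mathcal I|=k\) is a product of \(k\) successive inverse squared distances, with \(\nu=r+k-1,\dots,r\).
Its \(L^t\) norm is at most \((2N/\alpha^2)^k/k!\). Hence
\[
 \|\Xi\|_{L^t}\le\sum_k\frac{(2N^2\epsilon^2/\alpha^2)^k}{(k!)^2}\le e^{3N\epsilon/\alpha},
 \qquad \Prob(\Xi>e^{4N\epsilon/\alpha})\le e^{-tN\epsilon/\alpha}.
\]
Finally, \(\det(BB^T+\epsilon^2)\le(\|B\|^2+\epsilon^2)^r\det(B'B'^T+\epsilon^2)\) and \(\det(BB^T)\ge\smin(B)^{2r}\det(B'B'^T)\).
The last \(r\) rows thus cost a factor \(e^{O(N^{11/12})}\).
\end{proof}

At a single point, an exponentially small singular value is only exponentially unlikely. The next lemma improves on this by using many points.

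\begin{lemma}\label{lem:multi}
Let \(M=B_0+\alpha AT\), and let \(\mathcal I\) be a fixed compact real interval of positive length.
There are \(k=\lceil\sqrt N\rceil\) deterministic points \(z_j\in\mathcal I\) such that
\[
 \Prob\bigl(\|M\|\le N,\ \smin(z_j-M)\le e^{-N^{2/3}}\text{ for all }j\bigr)\le e^{-aN^{7/6}} .
\]
\end{lemma}

\begin{proof}
The polynomial \(A\mapsto\det(z-M)\) vanishes identically for at most \(N\) values of \(z\).
Choose points at mutual distance at least \(1/N\) that avoid these values.
Let \(e\) be an independent uniform unit vector.
With probability at least \(1/2\), its overlap with the lowest left singular vector of every \(z_j-M\) is at least \(N^{-2}\).
It therefore suffices to bound, for each fixed \(e\), the probability that
\begin{equation}\label{eq:approx}
 \|M\|\le N,\qquad |(z_j-M)v_j|\le\tau:=N^2e^{-N^{2/3}}\quad\text{for all }j,
\end{equation}
where \(v_j\) is a unit vector along \((z_j-M)^{-1}e\).
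This vector spans the kernel of \((I-ee^T)(z_j-M)\), so we may take \(X=[v_1,\dots,v_k]\) independent of \(e^TA\).

Let \(q_i\) be the Lagrange polynomials with \(q_i(z_j)=\delta_{ij}\).
On the event \eqref{eq:approx}, \(\|q_i(M)\|\le N^{3k}\), and telescoping gives \(|q_i(M)v_j-\delta_{ij}v_j|\le kN^{3k}\tau\).
For a unit vector \(h\), choose \(i\) with \(|h_i|\ge k^{-1/2}\). Then
\[
 N^{3k}|Xh|\ge|q_i(M)Xh|\ge k^{-1/2}-k^2N^{3k}\tau .
\]
Since \(k\log N=o(N^{2/3})\), this gives \(\smin(X)\ge N^{-4k}\).

Condition on \((I-ee^T)A\), and suppose that this last bound holds.
Then \(TX\) has at least \(k-1\) singular values of size at least \(N^{-4k}\).
The vector \((e^T(z_j-M)v_j)_j\) is Gaussian, with at least \(k-1\) principal standard deviations of size at least \(\alpha N^{-4k-1/2}\).
Its norm is at most \(\sqrt k\tau\) with probability at most \((N^{5k}\tau)^{k-1}\le e^{-aN^{7/6}}\).
\end{proof}

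\section{Proof of Theorem~\ref{thm:general}}

\subsection{The logarithmic potential}

Consider any sequence of matrices of the form \eqref{eq:cond}, with \(\|H\|\le L\) and \(\|P\|\le\alpha\sqrt N\), such that the spectral law of \(H\) converges to \(\mu\).
Put \(U_N(z)=N^{-1}\log|\det(z-M)|\), and define
\begin{gather*}
 U_0(z)=\int\log|z+\lambda|\,d\mu(\lambda),\\
 \bar U(z)=\frac12\max_{w\ge0}\Bigl[\int\log(|z+\lambda|^2+w)\,d\mu(\lambda)-\frac w{\alpha^2}\Bigr].
\end{gather*}
The bracket is concave in \(w\), so \(\bar U(z)=U_0(z)\) exactly when \(\alpha^2\int|z+\lambda|^{-2}d\mu\le1\).
Restricting to \(w\ge w_0\) changes the maximum by at most \(w_0/\alpha^2\), so \(\bar U\) is continuous.
We locate \(U_N\) by comparison with the second moment of the determinant, an approach developed for variance profiles by Han and Song \cite{HanSong}.

\begin{lemma}\label{lem:pot}
Fix \(\gamma>0\) and a compact real interval \(\mathcal I\) of positive length.
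Outside an event of probability \(e^{-aN^{7/6}}\),
\begin{equation}\label{eq:pot}
 \|M\|_{\rm F}^2\le CN,\qquad \bigl|\max_{\mathcal I}(U_N-\bar U)\bigr|\le\gamma .
\end{equation}
If \(T\ge L^{-1/2}\), then also \(U_N(0)\ge\bar U(0)-\gamma\) with probability tending to one.
\end{lemma}

\begin{proof}
The Frobenius bound fails with probability at most \(e^{-aN^2}\).
For real \(z\), let \(U_{N,\epsilon}(z)=\frac12\tr\log[(z-M)(z-M)^T+\epsilon^2]\).
This is \(\alpha/(2\epsilon N)\)-Lipschitz in the standard Gaussian entries of \(\sqrt NA\).
Fixed deviations from its mean therefore have probability at most \(e^{-aN^2}\).

Suppose first that \(M=-H+\alpha A\).
Equation~\eqref{eq:second} and Laplace's method give \((2N)^{-1}\log\E e^{2NU_N(z)}\to\bar U(z)\).
Gaussian concentration gives
\[
 \E e^{2NU_N}\le\E e^{2NU_{N,\epsilon}}\le\exp\bigl(2N\E U_{N,\epsilon}+\alpha^2/(2\epsilon^2)\bigr).
\]
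Hence \(\E U_{N,\epsilon}\ge\bar U-o(1)\).
Markov's inequality, Lemma~\ref{lem:reg} and Eq.~\eqref{eq:smin} give \(U_{N,\epsilon}\le\bar U+3\epsilon/\alpha+o(1)\) in probability. By concentration, the mean obeys the same bound.

For general \(M\), interlacing shows that the rank-one change shifts \(U_{N,\epsilon}\) by \(O(N^{-1}\log N)\) when the Frobenius bound holds.
Since \(U_{N,\epsilon}\) is Lipschitz in \(z\), we get \(\sup_{\mathcal I}|U_{N,\epsilon}-\bar U|\le4\epsilon/\alpha\) outside an event of probability \(e^{-aN^2}\).
Now \(U_N\le U_{N,\epsilon}\) everywhere.
Lemmas~\ref{lem:reg} and \ref{lem:multi} give \(U_N\ge U_{N,\epsilon}-3\epsilon/\alpha\) at one of the points \(z_j\).
Taking \(\epsilon\) small proves Eq.~\eqref{eq:pot}.
For the last assertion, use Eq.~\eqref{eq:smin} at \(z=0\) in place of Lemma~\ref{lem:multi}.
\end{proof}

We use the lemma through the following selection.
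Suppose that events \(E_N\) have probability at least \(e^{-N^{8/7}}\) along a subsequence.
By a diagonal argument, we can choose realizations in \(E_N\) such that Eq.~\eqref{eq:pot} eventually holds for every rational \(\mathcal I\) and \(\gamma\).
Their eigenvalue laws have bounded second moments, by Schur's inequality.
We may thus assume that they converge to a conjugation-invariant law \(\nu\).

Let \(U(z)=\int\log|z-\zeta|\,d\nu(\zeta)\).
Averages of \(U_N\) over intervals and discs converge to those of \(U\), because the averaged kernels are continuous and grow logarithmically.
Truncating the logarithm from below shows that \(\limsup U_N(z_N)\le U(z)\) whenever \(z_N\to z\).
Consequently, for every rational interval \(\mathcal I\),
\begin{equation}\label{eq:limit}
 \int_{\mathcal I}(U-\bar U)\,dz\le0,\qquad \max_{\mathcal I}(U-\bar U)\ge0 .
\end{equation}

\subsection{Parts (a) and (c)}

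We claim that, for some \(\delta>0\) and all large \(N\),
\begin{equation}\label{eq:super}
 \Prob(M\text{ is }\delta\text{-stable})\le e^{-N^{8/7}}\quad\text{whenever \(H\) is not \(\eta\)-admissible.}
\end{equation}
Otherwise there are counterexamples with \(\delta_N\to0\), and we may assume that the spectral law of \(H\) converges.
Apply the selection with \(E_N\) the event of \(\delta_N\)-stability.
Then \(\nu\) is supported in \(\re\zeta\le0\), so \(U\) is continuous on \((0,\infty)\).
By Eq.~\eqref{eq:limit}, \(U=\bar U\) there.

For large real \(z\) we have \(\bar U=U_0\). Differentiating gives
\[
 \int\frac{d\nu(\zeta)}{z-\zeta}=\int\frac{d\mu(\lambda)}{z+\lambda}.
\]
The left side is holomorphic for \(\re z>0\).
The identity theorem and Stieltjes inversion show that \(\mu\) is supported in \([0,\infty)\), and that \(U=U_0\) on \((0,\infty)\).
Thus \(\bar U=U_0\) on \((0,\infty)\), and letting \(z\downarrow0\) yields \(\alpha^2\int\lambda^{-2}d\mu\le1\).
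Then \(\alpha^2\int(\lambda^2+\eta^2)^{-1}d\mu<1\), and \(H\) is eventually \(\eta\)-admissible. This contradiction proves Eq.~\eqref{eq:super}.

Hadamard's inequality gives \(\E(\det M)^2\le(\E\|M\|_{\rm F}^2/N)^N\le C^N\).
For inadmissible \(H\), Eq.~\eqref{eq:upper} follows from Eqs.~\eqref{eq:KR} and \eqref{eq:super} by Cauchy--Schwarz.
For admissible \(H\) it follows from Eq.~\eqref{eq:second2}. This proves (a).

Outside an event of probability \(e^{-aN^2}\) one has \(|g|^2+N\|A\|^2\le N^2\), and then every equilibrium satisfies \(|\nabla V|\le N\sqrt s\).
On the range of \(|x|\) in (c),
\begin{equation}\label{eq:volume}
 \int\varphi_{s(x)}(\nabla V)\,dx\le\int(2\pi\alpha^2|x|^2/N)^{-N/2}dx\le C^N .
\end{equation}
Integrating Eq.~\eqref{eq:upper} over the inadmissible points proves (c).

\subsection{Part (b)}

Suppose that (b) fails along a sequence with \(\delta_N\to0\) and convergent spectral laws.
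Then \(H\) is \(\delta_N\)-admissible, so \(\mu\) is supported in \([0,\infty)\) and \(\alpha^2\int\lambda^{-2}d\mu\le1\).
Hence \(\bar U=U_0\) on \([0,\infty)\).
Since \(\limsup\frac12\tr\log(H^2+\delta_N^2)\le U_0(0)\), Lemma~\ref{lem:pot} gives
\[
 |\det M|\ge e^{-\eta N/2}\det(H^2+\delta_N^2)^{1/2}
\]
with probability tending to one.
It remains to show that \(M\) is \(\eta\)-stable with probability tending to one.

Take a closed disc in \(\re z>0\).
On it, Eq.~\eqref{eq:second2} applies to \(z-M\) with any fixed regulator.
By Jensen's and Markov's inequalities, the disc average of \(U_N-U_0\) is at most \(o(1)\) in probability.
If \(\eta\)-stability failed with probability bounded below, we could apply the selection to the failure event, imposing these bounds for all rational discs as well.
The subharmonic function \(U-U_0\) would then be nonpositive on \(\re z>0\).
By Eq.~\eqref{eq:limit} it would vanish somewhere in \([1,2]\), and by the maximum principle it would vanish identically.
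Then \(\nu\) would have no mass in \(\re\zeta>0\), contradicting \(\nu(\re\zeta\ge\eta)\ge\eta\). \qed

\section{Proof of Theorem~\ref{thm:jam}}

We show that all \(\delta\)-stable equilibria lie in a small window, that all equilibria in the window are linearly stable, and that their number is one.

\subsection{Preliminary bounds}

We condition on gaps whose empirical laws converge to the law of \(b\) in the Wasserstein distance \(W_2\), as they do almost surely. Put
\[
 Q=\frac{|x|^2}N,\quad y=R^Tx,\quad f=(y-b)_+,\quad \hat c=\frac{|\mathcal C|}N,\quad p=\frac{|f|^2}N,\quad w=\frac{y\cdot f}N,
\]
so that \(\nabla V=Rf\).
Let \(\hat\pi\) be the empirical law of \((y_j,b_j)\), and let \(\pi_Q\) be the law of \((Y-(Y-b)_+/c(Q),\,b)\).

Let \(\mu_c\) be the Marchenko--Pastur limit of \(R_{\mathcal C}R_{\mathcal C}^T\) for prescribed sets with \(|\mathcal C|/N\to c\).
For \(c>1\), its moments of orders \(-1\) and \(-2\) are \(1/(c-1)\) and \(1/K(c)\). For \(c\le1\) they are infinite.
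For \(c\ge1\),
\[
 \int\log\lambda\,d\mu_c=\ell(c):=c\log c-(c-1)\log(c-1)-1 .
\]
Lipschitz statistics of singular values concentrate at speed \(N^2\), and there are \(2^n\) contact sets.
There is thus an event \(\mathcal G\), depending only on \(R\) and of probability tending to one, on which \(\|R\|\le C\) and the spectral laws of all \(R_{\mathcal C}R_{\mathcal C}^T\) are within \(o(1)\) of \(\mu_{|\mathcal C|/N}\).

Define \(c_\alpha>1\) by \(K(c_\alpha)=\alpha^2\).
Given \(\epsilon>0\), monotone convergence and compactness in \(c\) give the following on \(\mathcal G\), for every sufficiently small fixed \(\eta\):
\begin{gather}
 \hat c\ge c_\alpha\ \Rightarrow\ H\text{ is }\eta\text{-admissible}\ \Rightarrow\ \hat c\ge c_\alpha-\epsilon,\label{eq:adm}\\
 \hat c\ge1\ \Rightarrow\ \det(H^2+\eta^2)^{1/2}\le e^{N(\ell(\hat c)+\epsilon)} .\label{eq:detbound}
\end{gather}

With probability tending to one, every equilibrium has \(Q_-\le Q\le e^{CN}\) for a constant \(Q_->0\).
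The lower bound holds because \(|F(0)|\ge a\sqrt N\) and \(F\) is \(C\)-Lipschitz.
For the upper bound, an equilibrium solves \((R_{\mathcal C}R_{\mathcal C}^T-\alpha A)x=R_{\mathcal C}b_{\mathcal C}+\sigma g\), and Eq.~\eqref{eq:smin} can be summed over all \(\mathcal C\).

\subsection{Location of the stable equilibria}

Let \(s=s(Q)\) be any measurable variance function. On the pairs \((x,y)\) with
\[
 Q_-\le Q\le e^{CN},\qquad \hat c\ge1,\qquad |y|\le C|x|,\qquad C^{-1}\le s/Q\le C,
\]
define the measure
\[
 \Lambda(\mathcal B)=\int\E_R\bigl[\one\{(x,R^Tx)\in\mathcal B\}\,\varphi_s(Rf)\,e^{N\ell(\hat c)}\bigr]dx .
\]
Related Kac--Rice integrals for gradient systems are studied in Refs.~\cite{MBB2020,AMS2025}.

\begin{lemma}\label{lem:first}
The total mass of \(\Lambda\) is at most \(N^2\).
For every \(\epsilon>0\) there is \(a>0\), independent of the function \(s\), such that outside a set of mass \(e^{-aN}\),
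\begin{equation}\label{eq:typical}
 |\hat c-c(Q)|\le\epsilon,\qquad |s-S(Q)|\le\epsilon Q,\qquad W_2(\hat\pi,\pi_Q)\le\epsilon\sqrt Q .
\end{equation}
\end{lemma}

\begin{proof}
At fixed \(x\), the vector \(y\) has density \(\varphi_Q\) on \(\mathbb R^n\).
Given \(y\), the component of \(Rf\) along \(x\) is \(w\sqrt{N/Q}\), and the other components are independent Gaussians of variance \(p\). Thus
\[
 \E[\varphi_s(Rf)\mid y]=(2\pi s)^{-1/2}e^{-Nw^2/(2sQ)}\,[2\pi(s+p)]^{-(N-1)/2}.
\]
Integration over the direction of \(x\) gives at most \(\sqrt N(2\pi eQ)^{N/2}dQ/Q\).

Put \(\chi=[Q/(s+p)]^{1/2}\), which stays in a compact subset of \((0,\infty)\).
Change variables from \(y\) to the vector \(Y=y+\chi f\).
This preserves the contact set, and \((Y-b)_+=(1+\chi)f\). Hence
\begin{equation}\label{eq:chi}
 Q=\chi^2s+\Bigl(\frac\chi{1+\chi}\Bigr)^2\frac{|(Y-b)_+|^2}N .
\end{equation}
The right side increases with \(\chi\), so \(Y\) determines \(\chi\) and the map is injective.
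On a given contact set it is a radial map of \(f\), with Jacobian
\((1+\chi)^{N\hat c-1}[1+\chi s/(s+p)]\).
Also \(|Y|^2=|y|^2+N(2\chi w+\chi^2p)\). Collecting the factors gives
\begin{equation}\label{eq:Lambda}
 d\Lambda\le C\sqrt N\exp\Bigl\{-N\Gamma(\hat c,\chi)-N\frac{(w-\chi s)^2}{2sQ}\Bigr\}\,\varphi_Q(Y)\,dY\,\frac{dQ}Q ,
\end{equation}
where \(\Gamma(c,\chi)=c\log(1+\chi)-\log\chi-1-\ell(c)\).
For \(c\ge1\) this function is continuous and nonnegative, and it vanishes only when \(\chi(c-1)=1\).
The bound on the total mass follows.

Under \(\varphi_Q\), the empirical law of \((Y_j/\sqrt Q,b_j)\) approaches the product law in \(W_2\).
This distance is \(n^{-1/2}\)-Lipschitz in \(Y/\sqrt Q\), so fixed deviations are exponentially unlikely.
Outside a set of exponentially small mass, and uniformly in \(Q\ge Q_-\), we may therefore take \(\hat c\) close to \(c(Q)\) and \(|(Y-b)_+|^2/(NQ)\) close to \(\Phi/Q\).
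By Eq.~\eqref{eq:Lambda} we may also take \(\chi(\hat c-1)\) close to one.
Equation~\eqref{eq:chi} then makes \(s/Q\) close to \(S/Q\).
The identity \(y=Y-\chi(1+\chi)^{-1}(Y-b)_+\) gives the bound on \(\hat\pi\).
\end{proof}

In case (i), define
\[
 \Psi(x)=\bigl|\sqrt Q-\sqrt{Q_*}\bigr|+W_2(\hat\pi,\pi_{Q_*}).
\]
In case (ii), put \(\Psi=\infty\). Fix \(\gamma>0\) and take \(s=\sigma^2+\alpha^2Q\).

For small \(\epsilon\), Eq.~\eqref{eq:typical} and \(\hat c\ge c_\alpha-\epsilon\) imply \(\Psi<\gamma\).
Indeed, as \(\epsilon\to0\), any limit point \(Q\in[Q_-,\infty]\) has \(c(Q)\ge c_\alpha\) and \(S(Q)/Q=\alpha^2+\sigma^2/Q\).
The value \(Q=\infty\) would require \(\alpha^2=K(m/2)\), which is excluded in both cases.
So \(Q=Q_*\) in case (i), and there is no limit point in case (ii).

It follows that \(\Lambda(\hat c\ge c_\alpha-\epsilon,\ \Psi\ge\gamma)\le e^{-aN}\).
Choose \(\eta\) so small that Eq.~\eqref{eq:adm} holds and the error in Eq.~\eqref{eq:detbound} is at most \(a/2\).
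Theorem~\ref{thm:general}(a) and Eq.~\eqref{eq:volume} then give \(\delta>0\) such that
\begin{equation}\label{eq:outside}
 \Prob(\text{some }\delta\text{-stable equilibrium has }\Psi\ge\gamma)\to0 .
\end{equation}

This proves the first claim of (ii).
Almost surely there are finitely many equilibria, and each has a neighborhood on which \(F\) is affine.
A trajectory converging to an unstable one eventually lies in a fixed proper affine subspace.
The flow maps are bi-Lipschitz, so such initial conditions form a null set. This completes (ii).

\subsection{Stability inside the window}

From now on we are in case (i).
Since \(\pi_{Q_*}\) gives no mass to \(\{y=b\}\), we have \(\hat c\to c_*\) as \(\Psi\to0\).
Take \(\gamma\) so small that on \(\{\Psi\le2\gamma\}\) we have \(\hat c>c_\alpha\), and \(S'(Q)-\alpha^2\) is bounded below by a positive constant.

\begin{lemma}\label{lem:stable}
There is \(k_0>0\) with the following property. For every \(\epsilon>0\) there are \(\gamma,a>0\) such that, for every \((x,y)\) with \(\Psi\le2\gamma\), the bounds
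\begin{equation}\label{eq:good}
 \inf_{\re z\ge0}\smin(z-M)\ge k_0,\qquad |J-J_*|\le\epsilon
\end{equation}
fail with probability at most \(e^{-aN}\), conditionally on \(R^Tx=y\) and \(F(x)=0\).
\end{lemma}

\begin{proof}
The conditional law of \((R,A)\) is Gaussian with covariance at most \(I/N\), and \(\|R\|\le C\) with high conditional probability.
The bounds \eqref{eq:good} change little under a small perturbation in operator norm.
By Gaussian isoperimetry, it suffices to prove them with \(2k_0\) and \(\epsilon/2\), and with probability tending to one, along every sequence with \(\Psi\to0\).

\emph{The conditioned matrix.}
Rotate so that \(x\) is along the first basis vector \(e_1\).
In \(\mathbb R^{\mathcal C}\), choose an orthonormal basis whose first vector is along \(f\) and whose first two vectors span \(f\) and \(y_{\mathcal C}\).
In these bases,
\[
 R_{\mathcal C}=\begin{pmatrix}a_1&a_2&0\\ \xi&\xi'&R_0\end{pmatrix},\qquad
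 a_1=\frac w{\sqrt{pQ}},\qquad a_1^2+a_2^2=\frac{|y_{\mathcal C}|^2}{NQ}.
\]
Force balance equates \(\sqrt{Np}\,(a_1,\xi)\) with the active force, which has variance \(s\).
It reduces the variance of the entries of \(\xi\) to \(\theta/N\), where \(\theta=s/(s+p)\).
The first column of \(\alpha A\) becomes \(\beta(a_1,\xi)\), with \(\beta=\alpha^2\sqrt{pQ}/s\), plus independent centered noise of variance at most \(\alpha^2/N\).
The laws of \(\xi'\), \(R_0\) and the other columns of \(A\) are unchanged, and they remain independent.

Evaluate \(c,c',\Phi,s\) at \(Q=Q_*\), and put \(\chi=1/(c-1)\).
Under \(\pi_{Q_*}\) we have \(f=(1-1/c)(Y-b)_+\) and \(y=Y-\chi f\).
The Gaussian identities \(m\E[Y(Y-b)_+]=Qc\) and \(m\E[Y^2\one_{Y>b}]=Qc+2Q^2c'\) give the limiting values
\begin{equation}\label{eq:values}
 1-\theta=\frac\Phi{c^2Q},\quad a_1^2=\frac{\theta^2}{1-\theta},\quad
 a_2^2=c+2Qc'-\frac1{1-\theta},\quad a_1\beta=\alpha^2\chi .
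\end{equation}

\emph{The bulk.}
Let \(A_0\) be \(A\) without its first row and column, and let \(G(z)=(z+R_0R_0^T-\alpha A_0)^{-1}\).
We use two known results.
First, GOE matrices are strongly asymptotically free from deterministic matrices \cite{FSW2021}.
View \(A_0\) as an off-diagonal block of a GOE matrix, and recall that the extreme eigenvalues of \(R_0R_0^T\) converge to the edges of \(\mu_c\).
Traces and norms of polynomials in \(R_0R_0^T,A_0,A_0^T\) then converge to those for a free pair \(\mathsf h,\mathsf a\), where \(\mathsf h\) has law \(\mu_c\) and \(\mathsf a\) is circular.
Second, the spectral radius of an \(R\)-diagonal element equals its \(L^2\) norm \cite{HL2000}.

For \(\re z\ge0\), the element \(\alpha(z+\mathsf h)^{-1}\mathsf a\) is \(R\)-diagonal, with squared \(L^2\) norm at most \(\alpha^2/K(c)<1\).
The Neumann series of \((z+\mathsf h-\alpha\mathsf a)^{-1}\) therefore converges.
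Its terms are orthogonal, with squared \(L^2\) norms \(\alpha^{2k}\|(z+\mathsf h)^{-1}\|_2^{2k+2}\), and only the first has nonzero trace.
Consequently \(\sup_{\re z\ge0}\|G(z)\|\le C\) with high probability, and
\[
 \tr G(z)\to\mathfrak m(z):=\int\frac{d\mu_c(\lambda)}{z+\lambda},\qquad \tr G(0)G(0)^T\to J_* .
\]

\emph{The remaining mode.}
The lower block of \(z-M\) is \(G^{-1}+\xi\xi^T+\xi'\xi'^T\).
Uniformly for bounded \(z\) with \(\re z\ge0\), we have \(\xi^TG\xi\to\theta\mathfrak m\) and \(\xi'^TG\xi'\to\mathfrak m\). Bilinear forms in two independent vectors tend to zero.
Since \(\re\mathfrak m\ge0\), the Woodbury formula shows that this block has a bounded inverse.
Its scalar Schur complement converges to
\[
 \Sigma(z)=z+\frac{a_1^2-\alpha^2\chi}{1+\theta\mathfrak m(z)}+\frac{a_2^2}{1+\mathfrak m(z)} .
\]
For \(\re z\ge0\), the number \((z+\lambda)^{-1}\) lies in the disc with diameter \([0,1/\lambda]\).
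Hence \(\mathfrak m\) lies in the disc with diameter \([0,\chi]\), which gives \(\re(1+\mathfrak m)^{-1}\ge1-1/c\).
Also \(\re(z\mathfrak m)\ge0\). By Eqs.~\eqref{eq:values} and \eqref{eq:Sprime},
\begin{align*}
 \re[(1+\theta\mathfrak m)\Sigma]&\ge a_1^2-\alpha^2\chi+a_2^2\Bigl(1-\frac{1-\theta}c\Bigr)\\
 &=\frac{(c-1)^2}c+2c'\Bigl(Q-\frac\Phi{c^3}\Bigr)-\alpha^2\chi
 =\chi\,[S'(Q_*)-\alpha^2]>0 .
\end{align*}
Thus \((z-M)^{-1}\) is uniformly bounded on \(\re z\ge0\), the case of large \(|z|\) being immediate.
Finally, \(-M^{-1}\) differs from \(0\oplus G(0)\) by a matrix of bounded norm and rank, so \(J\to J_*\).
\end{proof}

Apply Eq.~\eqref{eq:KR} to the equilibria in \(\{\Psi\le2\gamma\}\) that violate Eq.~\eqref{eq:good}.
At fixed \(R\in\mathcal G\), use Cauchy--Schwarz with Eqs.~\eqref{eq:second2} and \eqref{eq:detbound}.
Then apply Jensen's inequality under the law of \(R\) conditioned on \(y\) and \(F(x)=0\).
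By Lemmas~\ref{lem:first} and \ref{lem:stable}, the expected number on \(\mathcal G\) is at most \(N^Ce^{\epsilon'N-aN/2}\) for every \(\epsilon'>0\).
With probability tending to one, all equilibria in the window therefore satisfy Eq.~\eqref{eq:good}.

\subsection{Counting by degree}

Let \(s_*=S(Q_*)\). We turn propulsion into feedback at constant force variance:
\[
 F_t(x)=-\nabla V(x)+\sigma_tg+\alpha_tAx,\qquad
 \sigma_t=\sqrt{s_*}\cos t,\quad \alpha_t=\sqrt{s_*/Q_*}\,\sin t .
\]
Here \(0\le t\le t_1\le\pi/2\), with \(F_{t_1}=F\).
The variance function is \(s_t(Q)=s_*+\alpha_t^2(Q-Q_*)\), and we write \(\Lambda_t\) for the corresponding measure.

\emph{The degree at \(t=0\).}
Gordon's inequality \cite{Gordon1988} and concentration give
\(\min_{|x|=1}|(R^Tx)_+|\ge\sqrt{m/2}-1-o(1)\) with high probability.
Since \(m>2\), the convex function \(V-\sqrt{s_*}\,g\cdot x\) then has a minimizer, with \(Q_-\le Q\le C\).
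This minimizer is almost surely nondegenerate, so it is unique and has \(\hat c\ge1\).
Its density at fixed \(R\) is \(\varphi_{s_*}(\nabla V)\det H\).
By Eq.~\eqref{eq:detbound} and Lemma~\ref{lem:first}, it satisfies Eq.~\eqref{eq:typical} with high probability.
By Eq.~\eqref{eq:Sprime}, \(Q_*\) is the only solution of \(S(Q)=s_*\) with \(c(Q)\ge1\).
Hence the minimizer has \(\Psi<\gamma\), and \(-F_0\) has Brouwer degree one on each bounded open set \(\{\Psi<r\}\) with \(\gamma<r<2\gamma\).

\emph{No equilibrium crosses the boundary.}
On the window, \(S'-\alpha_t^2\) is bounded below by a positive constant. Lemma~\ref{lem:first} therefore gives
\begin{equation}\label{eq:shell}
 \Lambda_t(\gamma\le\Psi\le2\gamma)\le e^{-aN}\quad\text{uniformly in }t.
\end{equation}
Let \(Z_r\) be the number of pairs \((x,t)\) with \(0<t<t_1\), \(F_t(x)=0\) and \(\Psi(x)=r\).
Fix \(R\in\mathcal G\), so that \(\Psi\) is \(C/\sqrt N\)-Lipschitz.
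The area formula for the map \((x,t)\mapsto((\nabla V-\alpha_tAx)/\sigma_t,\Psi)\) gives
\[
 \E\int_\gamma^{2\gamma}Z_r\,dr=\int_0^{t_1}\!\!\int_{\gamma<\Psi<2\gamma}\!\varphi_{s_t}(\nabla V)\,
 \E\bigl[|\nabla\Psi^T\operatorname{adj}(M_t)\,\partial_tF_t|\,\big|\,F_t(x)=0\bigr]dx\,dt,
\]
where \(M_t=-H+\alpha_tA\).
The conditional mean of \(|\partial_tF_t|^2\) is at most \(CN\). For each basis vector \(e_j\),
\[
 \nabla\Psi^T\operatorname{adj}(M_t)e_j=\det(M_t+e_j\nabla\Psi^T)-\det M_t .
\]
Equation~\eqref{eq:second2} applies to both determinants.
The inner expectation is thus at most \(N^Ce^{N(\ell(\hat c)+\epsilon')}\) for every \(\epsilon'>0\).
After averaging over \(R\in\mathcal G\), Eq.~\eqref{eq:shell} shows that the integral is exponentially small.

With probability tending to one, \(Z_r=0\) for a set of \(r\) of positive measure.
The fields \(F_0\) and \(F_{t_1}\) have finitely many zeros, so for one such \(r\) no \(F_t\) with \(t\in[0,t_1]\) vanishes on \(\{\Psi=r\}\).
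By homotopy invariance, \(-F\) has degree one on \(\{\Psi<r\}\).

Every zero of \(F\) in this set satisfies Eq.~\eqref{eq:good}, so it has \(\det(-M)>0\) and contributes \(+1\) to the degree.
There is therefore exactly one, and its eigenvalues have real part at most \(-k_0\).
By Eq.~\eqref{eq:outside} it is the only \(\delta\)-stable equilibrium in \(\mathbb R^N\).
Since \(\gamma\) and \(\epsilon\) can be taken arbitrarily small, this equilibrium satisfies \(\Psi\to0\) and \(J\to J_*\) in probability. This proves (i). \qed

\end{document}
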